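# The SGDIR Objective Forces Continuous Deformations of Textured Images to Be Flows, with Hölder Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffeomorphic image registration aligns two images by a deformation that neither folds nor tears. The SGDIR method learns a family of deformations $\phi_t$ from a time-continuous similarity term and a composition rule imposed only at the time pairs $(t,t-1)$. For continuous families, the rule alone does not force a flow. We prove that the two terms together do, with no differentiability assumption, whenever the moving image is *textured*: every nonempty open set contains a whole component of a level set. Baire-generic continuous images are textured, and the theorem holds on every compact connected manifold. The result is globally stable. For boundary-preserving Lipschitz families on a cube, and Hölder images with a power-law texture bound, a power of the excess training loss bounds the error in the full semigroup law. With Lipschitz first derivatives, a small enough loss forces exact diffeomorphisms close to the flow of an ODE. We also classify the uniform time grids that suffice. In dimension at least two, for an image without symmetries and homeomorphisms fixing the boundary, $N$ steps force the discrete group law exactly when $N\le2$ or $N$ is an odd prime with primitive root $2$.

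## 1 Introduction

Diffeomorphic image registration (DIR) looks for an invertible change of coordinates that carries one image onto another. Invertibility matters in medical imaging because a folded map sends different pieces of anatomy to the same place. The usual way to obtain it is to integrate a velocity field [1, 2, 3]. Learning-based methods would prefer to output the deformation directly and obtain invertibility from the training loss.

**SGDIR**, introduced by Matinkia and Ray [4], is an economical method of this kind. A network outputs $\phi_t$ for any $t\in[-1,1]$. One loss term compares the moving image warped by $\phi_t$ with the fixed image warped by $\phi_{t-1}$. The other asks both compositions of these maps to equal $\phi_{2t-1}$. Proposition 1 of [4] asserts that this composition rule makes $\phi$ the flow of an autonomous ODE.

Two difficulties remain. First, the proof in [4] infers that $\phi_s\circ\phi_t$ belongs to the family because it is invertible. This does not follow, and Section 5.2 gives solutions of the rule that are not flows. Second, training never reaches zero loss, so an exact characterization would not by itself say anything about a trained network.

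In this paper, we address both difficulties by studying the whole objective. The similarity term, which plays no part in the argument of [4], supplies the missing constraint. As time varies, it prevents small features of the image from slipping, and this forces $\phi_t=\phi_1\circ\phi_{t-1}$. The composition rule then becomes the scaling and squaring law $\phi_{2t}=\phi_t\circ\phi_t$. A theorem of Newman on involutions turns that law into the full group law, without taking a derivative.

Our contributions are the following:

- For a textured moving image, the continuous families with perfect loss are exactly the flows that register the images (Theorem 1, Corollary 1).
- For boundary-preserving Lipschitz families on a cube, we prove a global Hölder bound on the semigroup error. It needs texture only at a finite resolution and tolerates noise below the texture contrast (Theorem 2).
- With Lipschitz first derivatives, we bound the distance to the ODE flow of the network's initial velocity with the optimal exponent $1/2$, and exclude folding below a positive threshold (Theorem 3). Under a power-law texture bound, Corollary 2 states these guarantees in terms of the training loss.
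- For images without symmetries and homeomorphisms fixing the boundary, in dimension at least two, we determine which uniform time grids force the discrete group law (Theorem 4).

## 2 Related Works

### 2.1 Flow-Based and Consistency-Based Methods

**LDDMM** [1] integrates a time-dependent velocity, and stationary methods use scaling and squaring [2, 3]. **SyN** [5] compares the images at an intermediate time. **ICON** [6] obtains regular maps from an inverse consistency loss, while **SITReg** [7] builds consistency into the architecture. Semigroup error has also been proposed as a diagnostic for learned simulators [8].

The closest works are **SGDIR** [4] and its two-parameter successor **TPFM-DIR** [9]. Their main theoretical statements assume regular maps and exact composition identities, and do not use the images. We know of no earlier theorem that derives the flow property from the joint objective, or that bounds the deviation from it by the value of that objective.

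### 2.2 Functional Equations and Transformation Groups

The additive form of the SGDIR rule is $f(s)=f(\frac{s+1}2)+f(\frac{s-1}2)$. **Paneah** [10] proved that its $C^1$ solutions are linear, and **Shalit** [11] found continuous nonlinear solutions. Our families are noncommutative and may be merely continuous.

We use **Newman's** theorems on periodic transformations [12, 13] and the **Leray–Schauder** continuation principle [14]. The idea that the absence of small subgroups makes square roots unique comes from work on Hilbert's fifth problem. See **Gleason** [15] and the uniform version of **Rosendal** [16].

## 3 Preliminaries

Let $M$ be a compact connected topological manifold of dimension $d\ge1$, possibly with boundary, with a compatible metric. The main example is $\Omega=[0,1]^d$. We write $fg$ for $f\circ g$ and $\|\cdot\|$ for the supremum norm.

An *image* is a continuous map $M\to\mathbb R^k$. The moving and fixed images are $I_m$ and $I_f$. A *family* is a continuous map $\phi:[-1,1]\times M\to M$ with $\phi_0=Id$. Its members are not assumed invertible. A family is a *flow* if it extends to a continuous action of $\mathbb R$ by homeomorphisms.

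The two SGDIR terms ask that, for all $t\in[0,1]$,

$$\phi_{2t-1}=\phi_t\phi_{t-1}=\phi_{t-1}\phi_t,\tag{R}$$

$$I_m\phi_t=I_f\phi_{t-1}.\tag{M}$$

Our proofs pass through the *alignment identity*

$$\phi_t=\phi_1\phi_{t-1}\qquad(0\le t\le1).\tag{A}$$

**Texture.** An image $I$ is *textured* if every nonempty open set contains a whole connected component of some level set of $I$. For instance, it suffices that a scalar image have a dense set of strict local extrema.

For $r,\kappa\ge0$, an interior point $p$ is an *$(r,\kappa)$-anchor* if the component of $\{x:|I(x)-I(p)|\le\kappa\}$ containing $p$ lies within distance $r$ of $p$. The image is *$(r,\kappa)$-textured* if every point is within $r$ of such an anchor. Thus $r$ is a resolution and $\kappa$ is a contrast. An image is textured exactly when it is $(r,0)$-textured for all $r>0$.

We call $I$ *polynomially textured* if there are $c,H>0$ such that it is $(r,cr^H)$-textured for all small $r>0$. Appendix 7.5 shows that generic continuous scalar images on $\Omega$ are textured. It also shows that every Lipschitz scalar image on $\Omega$ has arbitrarily small Hölder perturbations that are polynomially textured.

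**Errors.** On $\Omega$, define

$$\varepsilon=\sup_{0\le t\le1}\max\{\|\phi_{2t-1}-\phi_t\phi_{t-1}\|,\ \|\phi_{2t-1}-\phi_{t-1}\phi_t\|\},$$

$$\eta=\sup_{0\le t\le1}\|I_m\phi_t-I_f\phi_{t-1}\|,\qquad \Delta=\sup_{t,u,t+u\in[-1,1]}\|\phi_t\phi_u-\phi_{t+u}\|.$$

The definition of $\eta$ also makes sense on $M$. The quantity $\Delta$ controls inverse consistency and all the time pairs that training never tests.

For $L\ge2$, let $\mathcal F_L$ consist of the families on $\Omega$ with $\phi_t(\partial\Omega)\subset\partial\Omega$ and

$$|\phi_t(x)-\phi_s(y)|\le L(|t-s|+|x-y|).$$

This set is compact in the uniform topology.

**The training loss.** Whenever we use the loss, the images are scalar images on $\Omega$ and $I_f$ is nonconstant. Fix $w,\lambda>0$ and windows $W_z=\Omega\cap(z+[-w,w]^d)$. The continuum version of the localized normalized cross correlation in [4] is

$$NCC(U,V)=\int_\Omega\frac{\operatorname{cov}_{W_z}(U,V)^2}{\operatorname{var}_{W_z}U\,\operatorname{var}_{W_z}V}\,dz,$$

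where the quotient is $0$ if a variance vanishes. The excess of the SGDIR objective over its perfect value is

$$\mathcal E(\phi)=\int_0^1\Big[1-NCC(I_m\phi_t,I_f\phi_{t-1})+\lambda\|\phi_{2t-1}-\phi_t\phi_{t-1}\|_{L^2}+\lambda\|\phi_{2t-1}-\phi_{t-1}\phi_t\|_{L^2}\Big]dt.$$

For nonconstant $I_m$, let $\ell_+$ and $\ell_-$ be the two affine maps that carry the interval $I_m(\Omega)$ onto $I_f(\Omega)$.

**Newman's theorems** [12, 13]. We use the following statements. The boundary case of (N1) follows by doubling $M$.

- **(N1)** There is $\rho>0$ such that every homeomorphism $R\ne Id$ of $M$ with $R^2=Id$ moves some point by at least $\rho$.
- **(N2)** A periodic homeomorphism of a connected manifold that is the identity on a nonempty open set is the identity.

## 4 Main Results

We begin with the exact minimizers.

**Theorem 1.** *Let $I_m$ be a textured image on $M$. A family satisfies (R) and (M) if and only if it is a flow and $I_f=I_m\phi_1$.*

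*Proof.* See Appendix 7.1.

**Corollary 1.** *Let $I_m$ be a textured scalar image on $\Omega$. A family has $\mathcal E(\phi)=0$ if and only if it is a flow and $I_f=\ell I_m\phi_1$ for some $\ell\in\{\ell_+,\ell_-\}$.*

*Proof.* See Appendix 7.3.

Regularity in time can be a consequence here. A continuous action of a Lie group by $C^k$ diffeomorphisms is jointly $C^k$ [17, §5.2]. So if each $\phi_t$ in Corollary 1 is $C^2$ in space, then $\phi$ solves an autonomous ODE in the interior of $\Omega$.

The next result applies at positive loss. It does not assume that $\phi$ is invertible or near a flow, or that the images can be matched exactly.

**Theorem 2.** *For every $d$ and $L$ there are $C,\alpha>0$, independent of the images, with the following property. If $I_m$ is $(r,\kappa)$-textured, $\phi\in\mathcal F_L$ and $\eta\le\kappa/2$, then*

$$\Delta\le C(\varepsilon+r)^\alpha.$$

*Moreover, the uniform distance from $\phi$ to the flows in $\mathcal F_L$ tends to zero with $\varepsilon+r$, uniformly over such families and images.*

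*Proof.* See Appendix 7.2.

SGDIR uses the parametrization $\phi_t(x)=x+t\mathbf F(x,t)$. If $\mathbf F$ is smooth in time and multilinearly interpolated in space, then $\partial_t\phi$ is Lipschitz. In that class the exponent no longer depends on $L$, and the velocity can be read from the network as $v=\mathbf F(\cdot,0)$.

**Theorem 3.** *Under the hypotheses of Theorem 2, suppose also that $\partial_t\phi$ exists and is $L$-Lipschitz in $(t,x)$.*

*(a) The field $v=\partial_t\phi|_{t=0}$ generates a flow on $\Omega$, and*

$$\sup_{|t|\le1}\|\phi_t-\exp(tv)\|\le C(d,L)\,(\varepsilon+r)^{1/2}.$$

*(b) Suppose in addition that each $\phi_t$ has an $L$-Lipschitz derivative $D\phi_t$. There is $\delta_0(d,L)>0$ such that, if $\varepsilon+r\le\delta_0$, every $\phi_t$ is an orientation-preserving $C^1$ diffeomorphism of $\Omega$.*

*Proof.* See Appendix 7.2.

Finally, the hypotheses on $\varepsilon$ and $\eta$ can be replaced by the value of the loss.

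**Corollary 2.** *Let $I_m,I_f$ be Hölder continuous scalar images on $\Omega$, with $I_m$ polynomially textured. There are $C,\beta,\mathcal E_0>0$, depending on the images and on $d,L,w,\lambda$, such that every $\phi\in\mathcal F_L$ satisfies*

$$\Delta+\min_\pm\|I_f-\ell_\pm I_m\phi_1\|\le C\,\mathcal E(\phi)^\beta.$$

*With the derivative bound of Theorem 3(a), $\sup_t\|\phi_t-\exp(tv)\|\le C\mathcal E(\phi)^\beta$. With the derivative bounds of Theorem 3(b), $\mathcal E(\phi)\le\mathcal E_0$ implies that every $\phi_t$ is an orientation-preserving diffeomorphism.*

*Proof.* See Appendix 7.3.

## 5 Ablation Study

We now remove the ingredients one at a time and determine what survives.

### 5.1 Effect of Removing the Regularizer

The similarity term alone already controls the final deformation.

**Proposition 1.** *Let $I_m$ be textured. If a family satisfies (M) and $\phi_t(\partial M)\subset\partial M$ for all $t$, then $\phi_1$ and $\phi_{-1}$ are mutually inverse homeomorphisms.*

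*Proof.* See Appendix 7.1.

### 5.2 Effect of Removing the Similarity Term or the Texture

On $\mathbb R^d$, the analytic maps $\phi_t(x)=(2\cos\pi t-1)x$ satisfy $\phi_0=Id$ and (R). Indeed, with $s=2t-1$,

$$(2\cos\pi t-1)(-2\cos\pi t-1)=1-4\cos^2\pi t=2\cos\pi s-1.$$

However, $\phi_{1/3}$ is constant.

On the cube, texture cannot be dropped from Theorem 1. The function

$$f(t)=-\sin\pi t+\sum_{j\ge1}2^{-j}\sin(2^j\pi t)$$

is a continuous solution of $f(2t-1)=f(t)+f(t-1)$, of the kind whose existence was shown in [11]. This can be checked term by term. It has $f(0)=f(1)=0$ and $f(1/2)=-1$.

Let $d\ge2$ and let $I_m=I_f$ be any smooth nonconstant scalar image. Near a regular interior point, choose coordinates in which the image is the last coordinate. Put $Y=\chi\partial_1$ for a nonzero bump function $\chi$. Then $\phi_t=\exp(f(t)Y)$ satisfies (R) and (M), but $\phi_{1/2}^2\ne\phi_1$.

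### 5.3 Effect of Discrete Time Steps

The experiments in [4] also train on equally spaced times. Whether this enforces the group law is an arithmetic question.

Call $I_m$ *asymmetric* if $Id$ is the only homeomorphism $h$ of $\Omega$ with $I_mh=I_m$. Generic continuous scalar images are asymmetric (Appendix 7.5). Consider homeomorphisms $\phi_{k/N}$, $|k|\le N$, that fix $\partial\Omega$ pointwise, with $\phi_0=Id$. Call $N$ *sufficient* if, for every $I_f$, the identities (R) and (M) at $t=0,\frac1N,\dots,1$ imply $\phi_{k/N}=\phi_{1/N}^{\,k}$ for all $|k|\le N$.

**Theorem 4.** *Let $d\ge2$ and let $I_m$ be asymmetric. Then $N$ is sufficient if and only if $N\le2$ or $N$ is an odd prime for which $2$ is a primitive root. For every other $N$ there is a counterexample consisting of smooth diffeomorphisms.*

*Proof.* See Appendix 7.4.

Thus $N=3,5,11,13$ are sufficient, while $N=4,7,8,9$ are not. The existence of infinitely many sufficient grids is equivalent to the infinitude assertion of Artin's conjecture for the base $2$. Hooley proved that conjecture under the generalized Riemann hypothesis [18].

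### 5.4 Sharpness of the Square-Root Rate

The exponent in Theorem 3(a) is optimal. Take an $H$-Hölder image $I_m$ that is $(r,cr^H)$-textured for small $r$, as in Appendix 7.5. Let $X\ne0$ be a smooth field compactly supported in the interior of $\Omega$, and put $I_f=I_m\exp(X)$. Choose $\theta\in C_c^\infty(\mathbb R)$ with $\theta(0)=0$ and $\theta'(0)=1$, and set

$$\phi_t=\exp\big((t+\delta\,\theta(t/\sqrt\delta))X\big).$$

The Lipschitz bounds are uniform as $\delta\to0$. We have $\varepsilon=O(\delta)$ and $\eta=O(\delta^H)$, so the hypotheses hold with $r=O(\delta)$. But $v=(1+\sqrt\delta)X$, and therefore $\|\phi_1-\exp(v)\|\ge c'\sqrt\delta$ for small $\delta$.

## 6 Conclusion

On textured images, the two terms of the SGDIR objective together characterize flows among all continuous families. For boundary-preserving Lipschitz families on a cube, they do so stably. The similarity term converts the inexpensive composition rule into scaling and squaring, which explains how the method can dispense with integration.

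The results have limits. They concern exact composition in the continuum, not evaluation on a voxel grid. Texture is needed throughout the domain, so a large constant background is not covered. Smooth scalar images in dimension at least two are covered only at a finite resolution $r>0$. The constants in Theorem 2 come partly from compactness and are not explicit.

## 7 Appendix

### 7.1 Proofs of the Exact Results

We prove three lemmas and then treat the algebraic core of Theorem 1. The first lemma makes precise a valid observation from [4].

**Lemma 1.** *Under (R), $\phi_t$ is a homeomorphism for every dyadic rational $t\in(-1,1)$. Every $\phi_t$, $t\in[-1,1]$, is onto and maps $\partial M$ into $\partial M$.*

*Proof.* If $fg=gf$ is bijective, then so are $f$ and $g$. Hence bijectivity of $\phi_s$ passes to $\phi_{(s\pm1)/2}$. Starting at $s=0$ reaches every dyadic rational in $(-1,1)$. Continuous bijections of $M$ are homeomorphisms. Surjectivity and preservation of the boundary pass to uniform limits. ∎

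**Lemma 2 (continuation).** *Let $G:[0,1]\times M\to M$ be continuous, with $G_1=Id$ and $G_t(\partial M)\subset\partial M$. For an interior point $q$, the component of $G^{-1}(q)$ containing $(1,q)$ meets every slice $\{t\}\times M$. In particular, every $G_t$ is onto.*

*Proof.* The compact set $\Gamma=G^{-1}(q)$ avoids $[0,1]\times\partial M$. By connectedness, it suffices to show that the component meets $\{0\}\times M$. Suppose it does not. Components of a compact metric space are intersections of clopen sets. So there is a clopen subset $\Gamma_1\subset\Gamma$ that contains $(1,q)$ and misses $\{0\}\times M$.

Compute the mod $2$ local degree of $G_t$ over $q$ on a neighborhood of the $t$-slice of $\Gamma_1$ containing no other preimage of $q$. By excision and homotopy invariance, this degree is locally constant in $t$. It equals $1$ at $t=1$ and $0$ at $t=0$, a contradiction.

The image of $G_t$ is therefore closed and contains the interior, so it is all of $M$. ∎

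Taking $G_s=\phi_{(1-s)t}$ shows that every member of a boundary-preserving family is onto.

**Lemma 3 (anchors do not slip).** *Let $\phi$ preserve the boundary, let $\eta\le\kappa/2$, and let $p$ be an $(r,\kappa)$-anchor of $I_m$. There are points $q_p$ and $x_{p,t}$, $t\in[0,1]$, with*

$$\phi_1(q_p)=p,\qquad \phi_{t-1}(x_{p,t})=q_p,\qquad \operatorname{dist}(\phi_t(x_{p,t}),p)\le r.$$

*Proof.* Choose $q_p\in\phi_1^{-1}(p)$. It is an interior point because $p$ is. Apply Lemma 2 to $G_t=\phi_{t-1}$, and let $K$ be the component through $(1,q_p)$. For $(t,x)\in K$,

$$|I_m(\phi_t(x))-I_m(p)|\le|I_m(\phi_t(x))-I_f(q_p)|+|I_f(q_p)-I_m(\phi_1(q_p))|\le2\eta\le\kappa.$$

The set $\{\phi_t(x):(t,x)\in K\}$ is connected and contains $p$. By the definition of an anchor, it lies within $r$ of $p$. Choose $x_{p,t}$ in the $t$-slice of $K$. ∎

*Proof of Proposition 1.* Given $y$, choose $(r_j,0)$-anchors $p_j\to y$ with $r_j\to0$. Lemma 3 at $t=0$ gives $x_j\to y$ with $\phi_1\phi_{-1}(x_j)=p_j$. Hence $\phi_1\phi_{-1}=Id$. Since $\phi_{-1}$ is also onto, it is a homeomorphism with inverse $\phi_1$. ∎

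**Proposition 2.** *Every family on $M$ satisfying (R) and (A) is a flow.*

*Proof.* **Step 1: squaring.** Put $\psi=\phi_1$. By (A), $\psi\phi_{-1}=Id$. Since $\phi_{-1}$ is onto, $\psi$ is a homeomorphism.

Write $B=\phi_{t-1}$. By (A) and (R), $\psi BB=B\psi B$. Cancelling the surjection $B$ on the right gives $\psi B=B\psi$. Thus $\psi$ commutes with the whole family. By (A), we can extend the family continuously to $\mathbb R$ by $\phi_{t+k}=\psi^k\phi_t$, $k\in\mathbb Z$. For $t\in[0,1]$,

$$\phi_{2t}=\psi\phi_{2t-1}=\psi\phi_{t-1}\phi_t=\phi_t^2.\tag{1}$$

Integer shifts show that $\phi_{2t}=\phi_t^2$ for all real $t$.

**Step 2: commutativity.** Given $t,u$, choose $t_n\to t$ with $2^nt_n=u+k_n$ and $k_n\in\mathbb Z$. Then $\phi_u=\psi^{-k_n}\phi_{t_n}^{2^n}$ commutes with $\phi_{t_n}$. In the limit, it commutes with $\phi_t$.

**Step 3: injectivity.** Suppose $\phi_t(x)=\phi_t(y)$. The set $S=\{s:\phi_s(x)=\phi_s(y)\}$ is nonempty, closed, and invariant under integer shifts and doubling. Birkhoff's recurrence theorem on $S/\mathbb Z$ gives $s\in S$, integers $n_j\ge1$ and integers $k_j$ with $2^{n_j}s-k_j\to s$.

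Put $g_j=\psi^{-k_j}\phi_s^{2^{n_j}-1}$. Then $g_j\phi_s=\phi_{2^{n_j}s-k_j}\to\phi_s$ uniformly. Since $\phi_s$ is onto, $g_j\to Id$. But $g_j(x)=g_j(y)$ for every $j$, so $x=y$.

Thus every $\phi_t$ is a homeomorphism. By compactness of $M$, its inverse also depends continuously on $t$.

**Step 4: the group law.** Define

$$R_n(t)=\phi_{t+2^{-n}}\,\phi_t^{-1}\,\phi_{2^{-n}}^{-1}.$$

We have $R_0\equiv Id$ and $R_n(0)=Id$. By (1) and commutativity, $R_n(t)^2=R_{n-1}(2t)$.

Suppose $R_{n-1}\equiv Id$. Then $R_n$ is a continuous path of maps whose squares are $Id$. The set where $R_n(t)=Id$ is nonempty and closed, and it is open by (N1). Hence $R_n\equiv Id$.

It follows that $\phi_{t+u}=\phi_t\phi_u$ for all $t$ and all positive dyadic $u$. Continuity and integer shifts give this for all $u$. ∎

*Proof of Theorem 1.* A flow with $I_f=I_m\phi_1$ plainly satisfies (R) and (M). Conversely, assume (R) and (M). By Lemma 1, the family preserves the boundary.

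Fix a dyadic $t\in(0,1)$ and a point $y$. Choose $(r_j,0)$-anchors $p_j\to\phi_t(y)$ with $r_j\to0$. Lemma 3 gives $x_j$ with $\phi_t(x_j)\to\phi_t(y)$ and $\phi_1\phi_{t-1}(x_j)=p_j$. Since $\phi_t$ is a homeomorphism, $x_j\to y$. Therefore $\phi_1\phi_{t-1}(y)=\phi_t(y)$.

By continuity, (A) holds for all $t$, and Proposition 2 applies. Finally, (M) at $t=1$ says that $I_f=I_m\phi_1$. ∎

### 7.2 Proofs of the Stability Results

Constants in this subsection depend only on $d$ and $L$ unless otherwise stated. We repeatedly use the following balancing rule. If $K\ge2$, $0\le\delta\le1$, and $Z\le C(K^n\delta+2^{-n})$ for all $n\ge1$, then

$$Z\le C(2K+1)\,\delta^{\log2/\log(2K)}.\tag{2}$$

For $\delta>0$, take the least $n\ge1$ with $(2K)^{-n}\le\delta$. For $\delta=0$, let $n\to\infty$.

**Lemma 4 (quantitative Newman theorem).** *For all $d,\Lambda$ there are $\rho,K>0$ such that every $\Lambda$-Lipschitz map $R:\Omega\to\Omega$ with $\|R-Id\|\le\rho$ satisfies*

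$$\|R-Id\|\le K\|R^2-Id\|.$$

*Proof.* Otherwise there are maps $R_j$ with $0<m_j=\|R_j-Id\|\to0$ and $\|R_j^2-Id\|/m_j\to0$. Center coordinates at a point of maximal displacement and rescale by $1/m_j$.

Along a subsequence, the rescaled cubes converge to a product $Q$ of lines and closed half-lines. Extend the rescaled maps to $\mathbb R^d$ by precomposing with the nearest-point projections onto their domains. Arzelà–Ascoli gives a subsequential limit $R:Q\to Q$ with $R^2=Id$ and $\|R-Id\|=1$.

The set $Q$ is invariant under dilations about a suitable point. Conjugating $R$ by these dilations gives nontrivial involutions of arbitrarily small displacement. They extend to the one-point compactification of $Q$, which is a sphere or a closed ball. Their displacements in the chordal metric also tend to zero, contradicting (N1). ∎

**Proposition 3.** *For $\phi\in\mathcal F_L$, put $a=\sup_{0\le t\le1}\|\phi_t-\phi_1\phi_{t-1}\|$. There are $C,\theta>0$ such that $\Delta\le C(\varepsilon+a)^\theta$.*

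*Proof.* Put $\delta=\varepsilon+a$. Since $\Delta\le\sqrt d$, we may assume that $\delta$ is below a small threshold depending on $d,L$. Write $f\approx g$ if $\|f-g\|\le C\delta$. This relation survives composition with a bounded number of $L$-Lipschitz maps, and cancellation of a surjection on the right.

**Step 1: squaring.** As in Proposition 2, $\phi_1\phi_{-1}\approx Id$ and $\phi_1\phi_{t-1}\approx\phi_{t-1}\phi_1$. Taking $t=0$ gives $\phi_{-1}\phi_1\approx Id$. Consequently, $\phi_1$ and $\phi_{-1}$ commute with every $\phi_s$ up to $\approx$.

Let $\psi^{[k]}=\phi_1^k$ for $k\ge0$ and $\psi^{[k]}=\phi_{-1}^{|k|}$ for $k<0$. Define $\Phi_s=\psi^{[\lfloor s\rfloor]}\phi_{\{s\}}$, where $\{s\}$ is the fractional part. These maps are onto, and $\Phi_s\approx\phi_s$ for $|s|\le1$. Whenever all subscripts lie in $[-8,8]$, the calculation (1) gives

$$\Phi_{s+k}\approx\psi^{[k]}\Phi_s\approx\Phi_s\psi^{[k]},\qquad \Phi_{2s}\approx\Phi_s^2,\qquad \|\Phi_s-\Phi_{s'}\|\le C(|s-s'|+\delta).\tag{3}$$

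**Step 2: commutators.** For $t,u\in[0,1)$, let $\gamma(t,u)=\|\phi_t\phi_u-\phi_u\phi_t\|$. By (3),

$$\gamma(t,\{2u\})\le C(\gamma(t,u)+\delta).$$

Since $\gamma(t,t)=0$, iteration gives $\gamma(t,\{2^nt\})\le C^n\delta$, after increasing $C$.

Given $t,u$, choose $t'\in[0,1)$ within $2^{-n}$ of $t$ with $\{2^nt'\}=u$. Then $\gamma(t,u)\le C^n\delta+C2^{-n}$. By (2), $\gamma\le C\sigma$, where $\sigma=\delta^{\theta_1}$ for some $\theta_1\in(0,1]$. Thus all the maps in (3) commute up to $C\sigma$.

**Step 3: the defect.** For $t,u\in[-2,2]$, put

$$c(t,u)=\Phi_t\Phi_u\Phi_{-t-u},\qquad g(t,u)=\|c(t,u)-Id\|.$$

By (3) and Step 2, integer shifts of the arguments within this range change $c$ by at most $C\sigma$. For $z,z'\in[0,1)^2$, the map $c(z)$ is $L^5$-Lipschitz, and

$$\|c(z)^2-c(\{2z\})\|\le C\sigma,\qquad |g(z)-g(z')|\le C(|z-z'|+\sigma),\qquad g(0)=0.$$

Let $\rho,K$ be given by Lemma 4 with $\Lambda=L^5$. If $\delta$ is small enough, then $g\le\rho$ on $[0,1)^2$. Indeed, any sequence in $\mathcal F_L$ with $\delta\to0$ has a subsequence converging to a family that satisfies (R) and (A). By Proposition 2 this limit is a flow, so $g\to0$ uniformly along the subsequence.

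Lemma 4 now gives

$$g(z)\le K\big(g(\{2z\})+C\sigma\big).$$

A point of $2^{-n}\mathbb Z^2\cap[0,1)^2$ reaches $0$ after $n$ doublings modulo $1$. Hence $g\le C^n\sigma$ at these points, and $g\le C^n\sigma+C2^{-n}$ throughout $[0,1)^2$. By (2) and integer shifts, $g\le C\delta^\theta$ on $[-2,2]^2$ for some $\theta\in(0,\theta_1]$.

For $t,u,t+u\in[-1,1]$, both $c(t,u)$ and $c(t+u,0)$ are therefore within $C\delta^\theta$ of $Id$. Cancelling the surjection $\Phi_{-t-u}$ yields $\|\Phi_t\Phi_u-\Phi_{t+u}\|\le C\delta^\theta$. Since $\Phi_s\approx\phi_s$, the proposition follows. ∎

For the rest of this subsection, assume the hypotheses of Theorem 2 and put $\delta=\varepsilon+r$. We may assume $\delta\le1$. Call a map $f$ *$\Lambda$-separating*, for $\Lambda\ge1$, if

$$|x-y|\le\Lambda\big(|f(x)-f(y)|+\delta\big)\qquad\text{for all }x,y\in\Omega.$$

**Lemma 5.** *Let $t\in[0,1]$. If either $\phi_t$ or $\phi_{t-1}$ is $\Lambda$-separating, then $\|\phi_t-\phi_1\phi_{t-1}\|\le C\Lambda\delta$.*

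*Proof.* Use the points of Lemma 3, with $p$ ranging over the anchors. The points $\phi_t(x_{p,t})$ are $2r$-dense in $\Omega$.

At $t=0$, that lemma gives $|q_p-\phi_{-1}(p)|\le Lr$. Since $\phi_{-1}$ is onto and $L$-Lipschitz, the points $q_p=\phi_{t-1}(x_{p,t})$ are $2Lr$-dense.

Either hypothesis therefore makes the points $x_{p,t}$ $C\Lambda\delta$-dense. At these points, $\phi_t$ and $\phi_1\phi_{t-1}$ differ by at most $r$. Both maps are $L^2$-Lipschitz, which proves the claim. ∎

*Proof of Theorem 2.* For $0<|t|<1$, put $s=2t-1$ if $t>0$ and $s=2t+1$ if $t<0$. The approximate rule gives

$$|\phi_s(x)-\phi_s(y)|\le L|\phi_t(x)-\phi_t(y)|+2\varepsilon.$$

If $t\in(0,1)\cap2^{-n}\mathbb Z$, at most $n$ such steps reach time $0$. As $L\ge2$, we obtain

$$|x-y|\le L^n\big(|\phi_t(x)-\phi_t(y)|+2\varepsilon\big).$$

So $\phi_t$ is $2L^n$-separating. Lemma 5 and Lipschitz continuity in time give $a\le C(L^n\delta+2^{-n})$ for all $n\ge1$. By (2), $a$ is bounded by a constant times a positive power of $\delta$. Proposition 3 gives the bound on $\Delta$.

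For the last assertion, take a sequence of families with $\varepsilon+r\to0$. Every subsequential limit in $\mathcal F_L$ has $\Delta=0$. It therefore satisfies (R) and (A), and is a flow by Proposition 2. ∎

*Proof of Theorem 3(a).* Again write $f\approx g$ for $\|f-g\|\le C\delta$, and call a map *separating* if it is $C$-separating. This property is preserved by composition and by $\approx$. Also, if $\phi_1f$ is separating, then so is $f$.

For $0\le t\le1/(2L)$, the map $\phi_t-Id$ is $\frac12$-Lipschitz, so $\phi_t$ is separating. Suppose now that $\phi_t$ is separating and $0\le t\le1/2$. By Lemma 5,

$$\phi_1\phi_{2t-1}\approx\phi_1\phi_{t-1}\phi_t\approx\phi_t^2.$$

Hence $\phi_{2t-1}$ is separating. Lemma 5 at time $2t$ gives $\phi_{2t}\approx\phi_1\phi_{2t-1}\approx\phi_t^2$, so $\phi_{2t}$ is separating too. After $\lceil\log_2(2L)\rceil$ doublings, we have

$$\phi_t\approx\phi_1\phi_{t-1}\quad(0\le t\le1),\qquad \phi_{2t}\approx\phi_t^2\quad(0\le t\le\tfrac12).\tag{4}$$

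If $x$ lies on a face $x_i\in\{0,1\}$, the $i$-th coordinate of $\phi_t(x)$ has an extremum at $t=0$. Thus the Lipschitz field $v$ is tangent to every face. It generates a flow $E_t=\exp(tv)$ on $\Omega$, with $\operatorname{Lip}(E_t)\le e^{L|t|}$.

Put $b(t)=\|\phi_t-E_t\|$. Taylor's formula gives $b(t)\le Ct^2$. By (4),

$$b(2t)\le(1+e^{Lt})\,b(t)+C\delta\le2e^{Lt}b(t)+C\delta\qquad(0\le t\le\tfrac12).$$

Iterating from $t/2^n$ gives $b(t)\le C(2^{-n}+2^n\delta)$ for $t\in[0,1]$. By (2) with $K=2$, $b(t)\le C\sqrt\delta$.

The first relation in (4) now gives $\|E_1\phi_{t-1}-E_t\|\le C\sqrt\delta$. Composing with $E_{-1}$ proves the bound at negative times. ∎

*Proof of Theorem 3(b).* Choose $\delta_0$ so that $\Delta\le1/(48L^2)$. Composing with $\phi_{-t}$ gives

$$|x-y|\le L|\phi_t(x)-\phi_t(y)|+2\Delta.\tag{5}$$

Fix $x$ and a unit vector $e$, and put $h=1/(6L^2)$. There is $x'$ within $h$ of $x$ such that both $x'$ and $x'+he$ lie in $\Omega$. Apply (5) to these two points. Taylor's formula and the Lipschitz bound on $D\phi_t$ give

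$$|D\phi_t(x)e|\ge\frac1L-\frac{3Lh}2-\frac{2\Delta}{Lh}\ge\frac1{2L}.$$

So $D\phi_t$ is nonsingular. Since $\partial_t\phi$ is $L$-Lipschitz in space, $D\phi_t$ is continuous in $t$. Its determinant is therefore positive.

If $\phi_t(x)=\phi_t(y)$ with $x\ne y$, Taylor's formula gives $|x-y|\ge1/L^2$. This contradicts (5). Surjectivity follows from Lemma 2. ∎

### 7.3 Proofs for the NCC Loss

Write $U_t=I_m\phi_t$ and $V_t=I_f\phi_{t-1}$, and define

$$J(t,z)=\operatorname{var}_{W_z}U_t\,\operatorname{var}_{W_z}V_t-\operatorname{cov}_{W_z}(U_t,V_t)^2\ge0.$$

This is continuous in $(t,z,\phi)$, and $\iint J\le C\mathcal E(\phi)$. A textured image is nonconstant on every nonempty open set.

**Lemma 6.** *Suppose $I_m$ is textured, (R) holds, and $J\equiv0$. Then one $\ell\in\{\ell_+,\ell_-\}$ satisfies $V_t=\ell U_t$ for all $t$, and $\phi$ is a flow.*

*Proof.* For dyadic $t\in(0,1)$, Lemma 1 shows that $U_t$ is nonconstant on every nonempty open set. Equality in Cauchy–Schwarz makes $V_t$ an affine function of $U_t$ on each window. These affine functions agree whenever the interiors of two windows overlap, so they are all the same. Since $\phi_t$ and $\phi_{t-1}$ are onto, this function is $\ell_+$ or $\ell_-$.

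The two sets $\{t:V_t=\ell_\pm U_t\}$ are closed, and by density they cover $[0,1]$. They are disjoint because $U_t$ is nonconstant. Thus one of them is $[0,1]$. Apply Theorem 1 to the images $I_m$ and $\ell^{-1}I_f$. ∎

*Proof of Corollary 1.* If $\mathcal E=0$, continuity gives (R) and $J\equiv0$, so Lemma 6 applies. Conversely, for a flow with $I_f=\ell I_m\phi_1$, we have $V_t=\ell U_t$ and all window variances are positive. Hence $\mathcal E=0$. ∎

*Proof of Corollary 2.* Constants may now depend on the images and on $w,\lambda$. We may assume that $\mathcal E$ is small.

We use an elementary interpolation inequality. A nonnegative function $F$ on $[0,1]^n$, bounded in the Hölder space $C^\gamma$, satisfies

$$\|F\|\le C\Big(\int F\Big)^{\gamma/(\gamma+n)}.\tag{6}$$

To see this, integrate over a ball of radius comparable to $\|F\|^{1/\gamma}$ about a maximum point. Applied to the two composition errors, (6) gives $\varepsilon\le C\mathcal E^{1/(d+2)}$.

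Cover $\Omega$ by cubes $Q_1,\dots,Q_m\subset\Omega$ of side at most $w$, with consecutive cubes having overlapping interiors. For small $\mathcal E$, the variance of $U_t$ on each overlap is bounded below, uniformly in $t$ and $\phi$. Otherwise, compactness of $\mathcal F_L$ and Lemma 6 would give a flow for which $I_m\phi_t$ is constant on an open set.

Put $e(t)=1-NCC(U_t,V_t)$. On a window, the least mean squared error in fitting $V_t$ by an affine function of $U_t$ is $\operatorname{var}V_t$ times one minus the squared correlation. Since $Q_i\subset W_z$ for every $z\in Q_i$, averaging over these $z$ gives affine maps $\ell_i$ with

$$\int_{Q_i}|V_t-\ell_iU_t|^2\le Ce(t).$$

The variance bound shows that their coefficients are bounded. It also shows that the coefficients of $\ell_i$ and $\ell_{i+1}$ differ by at most $C\sqrt{e(t)}$. Hence $\int_\Omega|V_t-\ell_1U_t|^2\le Ce(t)$. By (6), $\|V_t-\ell_1U_t\|\le Ce(t)^{\gamma_1}$ for some $\gamma_1\in(0,1]$.

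The maps $\phi_t$ and $\phi_{t-1}$ are onto. Comparing the endpoints of the ranges shows that $\ell_1$ is within $Ce(t)^{\gamma_1}$ of $\ell_+$ or $\ell_-$ on $I_m(\Omega)$. Thus

$$F(t):=\min_\pm\|V_t-\ell_\pm U_t\|\le Ce(t)^{\gamma_1}.$$

The function $F$ is uniformly Hölder, and Jensen's inequality gives $\int F\le C\mathcal E^{\gamma_1}$. By (6), $\|F\|\le C\mathcal E^{\gamma_2}$ for some $\gamma_2>0$.

The distance $\|\ell_+U_t-\ell_-U_t\|$ equals the positive length of $I_f(\Omega)$. So, for small $\mathcal E$, continuity forces the same sign at every $t$. For the corresponding pair $(I_m,\ell^{-1}I_f)$, we obtain $\eta\le C\mathcal E^{\gamma_2}$.

Choose $r$ with $cr^H=2\eta$, or let $r\to0$ if $\eta=0$. Theorems 2 and 3 give the assertions about $\phi$. The bound on $F(1)$ gives the assertion about the images. ∎

### 7.4 Proof of Theorem 4

Write $g_k=\phi_{k/N}$ and $\psi=g_N$. By (M), $I_mg_kg_{k-N}^{-1}=I_f=I_m\psi$. Asymmetry gives $g_k=\psi g_{k-N}$. As in Step 1 of Proposition 2, the sequence extends to all $k\in\mathbb Z$ with

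$$g_{k+N}=\psi g_k=g_k\psi,\qquad g_{2k}=g_k^2.\tag{7}$$

Conversely, (7) and $g_0=Id$ imply (R) and (M) on the grid, with $I_f=I_m\psi$.

**Sufficiency.** For $N=1,2$, the conclusion follows directly from (7). Let $N$ be an odd prime with primitive root $2$, and write $2^{N-1}-1=mN$. By (7), $g_1^{2^{N-1}}=\psi^mg_1$. Therefore

$$(g_1^N\psi^{-1})^m=Id.$$

The map $g_1^N\psi^{-1}$ fixes $\partial\Omega$, so it extends by the identity to $\mathbb R^d$. By (N2), $\psi=g_1^N$. Every integer $k$ is either a multiple of $N$ or of the form $2^j+lN$. In both cases, (7) gives $g_k=g_1^k$.

**Necessity.** For the remaining $N$, choose a set of residues $D$ and a period $\tau$ as follows.

- If $N$ is odd, doubling permutes $\mathbb Z/N\mathbb Z$. It has a cycle other than $\{0\}$ and the cycle of $1$, since otherwise $N$ would be prime with primitive root $2$. Let $D$ be such a cycle, and put $\tau=1$.
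- If $N\ge4$ is even, put $D=\{-1\}$ and $\tau=2/N$.

Take an open set $O$, with closure in the interior of $\Omega$, that is a planar disc times a $(d-2)$-dimensional box. Let $X$ be a smooth field, compactly supported in the interior of $\Omega$, that rotates the discs of $O$ rigidly with period $\tau$. Put $E_k=\exp(kX/N)$ and $\psi=\exp(X)$.

Every diffeomorphism $h$ compactly supported in $O$ commutes with $\exp(\tau X)$, and hence with $\psi$. Define

$$g_k=\begin{cases}hE_kh^{-1},&k\bmod N\in D,\\ E_k,&\text{otherwise.}\end{cases}$$

The first relation in (7) holds. For odd $N$, the second holds because $k\in D$ exactly when $2k\in D$. For even $N$, it holds because $2k\notin D$ and $h$ commutes with $E_{2k}=\exp(k\tau X)$.

Fix $k\in\{1,\dots,N-1\}$ with residue in $D$. The map $E_k$ is a nontrivial rotation on $O$. Choose $h\ne Id$ supported in a small ball that $E_k$ moves off itself. Then $g_k\ne E_k$. Since $1\notin D$, we have $E_k=g_1^k$, so $N$ is not sufficient. ∎

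### 7.5 Textured Images

**Generic images.** In $C(\Omega,\mathbb R)$, each of the following conditions is open and dense:

- A given rational box contains a closed box $Q$ with $\max_QI>\max_{\partial Q}I$.
- The maxima of $I$ on two given disjoint closed rational boxes are different.

By Baire's theorem, a generic image satisfies all these conditions. The first gives texture, since the level component through a maximizer cannot leave $Q$. Together they give a dense set of strict local maxima, and show that distinct local maximum points have distinct values. A homeomorphism preserving $I$ must fix all these points. So $I$ is also asymmetric.

**Polynomially textured images.** Let $I_0$ be Lipschitz, and fix $\sigma>0$ and $0<H<1$. Choose an integer $b$ with $b^{1-H}\ge1+\pi d$. The image

$$I(x)=I_0(x)+\sigma\sum_{j\ge0}b^{-jH}\sum_{i=1}^d\cos(2\pi b^jx_i)$$

is $H$-Hölder. Let $p$ be an interior point of $\Omega$ in $b^{-n}\mathbb Z^d$, and let $Q$ be the cube of side $b^{-n}$ centered at $p$. On passing from $p$ to any point of $\partial Q$:

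- The terms with $j>n$ do not increase.
- The term with $j=n$ decreases by at least $2\sigma b^{-nH}$.
- The terms with $j<n$ change in total by at most $\sigma\pi d\,b^{-nH}/(b^{1-H}-1)\le\sigma b^{-nH}$.
- The function $I_0$ changes by $O(b^{-n})$.

For large $n$, the image therefore drops by more than $\frac\sigma2b^{-nH}$. Thus $p$ is a $(\sqrt d\,b^{-n},\frac\sigma2b^{-nH})$-anchor. These points are $\sqrt d\,b^{-n}$-dense, so $I$ is $(r,cr^H)$-textured for some $c>0$ and all small $r$.
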